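# Self-Consuming Generative Models Can Become Resistant to Watermark Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A widely recommended defense against model collapse is to watermark synthetic data and discard whatever the detector flags. But the documents that a detector misses tend to be the predictable ones, and they train the next model. We determine exactly how long a given miss rate can be maintained, optimizing over all adaptive sequences of watermarks with a given false-positive rate $\alpha$ and a given distortion. We assume that documents have independent keys and that each model reproduces its training distribution. The answer covers every discrete data distribution and every schedule for mixing real data with past synthetic data. It has a phase transition where the ratio $\rho$ of synthetic to real data passes one. Our main conclusion is that *in a fresh data loop with $\rho>1$, if a single real output has probability at least $\rho\alpha$, then every sequence of distortion-free watermarks has long-run average miss rate at least $1-1/\rho$, however well it works at first.* If these watermarks also reliably mark unpredictable outputs, the filter concentrates the model on predictable ones, although the unfiltered loop would have stayed exact. We prove a finite-sample lifetime bound for inexact learners, and we construct a watermark whose misses do not depend on content and therefore breed no resistance.

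## 1 Introduction

### 1.1 A filter applied in every generation selects for what it misses

Alemohammad et al. [1] showed that generative models trained on their predecessors' samples can lose quality or diversity. They named this condition Model Autophagy Disorder (MAD). For practitioners whose data is polluted against their will, they suggested watermarking synthetic data and rejecting it before training. They also worried that the loop might amplify the watermark's artifacts, and they called for research on watermarks designed with autophagy in mind.

Distortion-free watermarks [10, 11, 12] appear to answer this worry. Averaged over the key, their output has exactly the model's distribution, so with independent keys there is no artifact to amplify. On high-entropy data their miss rate can be minute.

We show that the danger remains, because of the filter. An output that a model produces with high probability leaves little room for a mark. Such outputs survive the filter while the other synthetic outputs are removed. The next model produces them more often, which makes them harder still to mark. As with antibiotic resistance, the outcome depends on whether a survivor leaves more than one descendant. In a nearly clean training set it leaves about $\rho$ of them.

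### 1.2 Contributions

Except in Section 5, we assume that each model reproduces its training distribution. Throughout, documents have independent keys and all unflagged documents are kept.

**An exact formula for the lifetime of a watermark.** Theorem 1 gives a necessary and sufficient condition for holding a miss rate over $T$ generations. The case $T=1$ is the optimal watermarking theorem of Huang et al. [8]. For $\rho<1$, the loop multiplies the optimal miss rate by at most $1/(1-\rho)$. For $\rho>1$, ***no distortion-free watermark can hold a detection rate above $\max(\alpha/p_*,1/\rho)$ forever***, where $p_*$ is the largest probability of a real output. This remains true when past data accumulates.

**Watermark filtering can cause MADness.** Theorem 2 shows that resistance persists in the fresh data loop when $p_*\ge\rho\alpha$, and that reliable watermarks then reduce diversity. Under further conditions it applies to undetectable and to token-by-token watermarks at every false-positive rate. Theorem 3 computes the limiting model for the watermark that is optimal in each single generation. Theorem 4 bounds the lifetime with finite samples, for any learner that roughly preserves the frequency of the resistant outputs.

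**A watermark that breeds no resistance.** Theorem 5 gives a distortion-free watermark that misses every output with the same probability. It keeps the loop exact. When $\rho>1$ and $\alpha\ge p_*/\rho$, its detection rate is within a factor $1-1/e$ of the best that a distortion-free watermark can hold forever.

Section 2 defines the loops and reviews earlier work. Sections 3 to 6 present the results, and Section 7 discusses them. The proofs are in the appendices.

## 2 Self-consuming loops with a watermark filter

Documents belong to a countably infinite set $\mathcal X$. Real documents have distribution $P$, which may have finite support. Let $x_*$ be a most likely output and put $p_*=P(x_*)$. Inequalities between measures are pointwise, $u_+=\max(u,0)$, and logarithms are natural unless a base is shown.

### 2.1 Watermarks

**Definition.** A *watermark* for a model $G$ is a joint distribution of a key $K$ and an output $X$, together with a set $D(K)\subseteq\mathcal X$ of flagged documents.

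- It has *level* $\alpha\in(0,1)$ if $\Pr[x\in D(K)]=\alpha$ for every fixed $x$.
- It has *distortion at most* $\delta$ if the law of $X$ is within total variation distance $\delta$ of $G$. It is *distortion-free* if $\delta=0$.

Its *missed measure* is $M(x)=\Pr[X=x,\ x\notin D(K)]$. The total mass of $M$ is the *miss rate*, and one minus this mass is the *detection rate*.

Any detector that thresholds an exact $p$-value has level $\alpha$ in this sense. We allow the key distribution and the detector to depend on the model, and we impose no computational limits. Section 5 also treats detectors whose false-positive rate varies between documents.

For a finite measure $Q$, define
$$
\varepsilon(Q)=\Big(\sum_x (Q(x)-\alpha)_+-\delta\Big)_+ .
$$
Huang et al. [8] showed that the smallest miss rate for a model $G$ is $\varepsilon(G)$. For $\delta=0$ it is attained by a watermark with $M=(G-\alpha)_+$, which we call the *greedy watermark*.

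### 2.2 Filtered autophagous loops

Each document is tested with its own key. A real document is independent of that key, so it survives with probability $1-\alpha$ whatever its content. The surviving real data therefore still has distribution $P$.

**Definition.** A *filtered loop* starts from $G^1=P$. In generation $t$, a watermark for $G^t$ is chosen, possibly using $P$ and the whole history. If $M^t$ is its missed measure and $m_t$ its miss rate, the next model is
$$
G^{t+1}=\frac{P+\sum_{s\le t}\rho_{t,s}M^s}{1+\sum_{s\le t}\rho_{t,s}m_s}. \tag{1}
$$
Here $\rho_{t,s}\ge0$ is the number of documents collected from generation $s$ per surviving real document.

A schedule $(\rho_{t,s})$ is *balanced with ratio $\rho>0$* if $\sum_s\rho_{t,s}=\rho$ for every $t$, and $\rho_{t,s}\to0$ as $t\to\infty$ for every $s$. There are two main examples.

- **The fresh data loop** of [1] uses only the latest model, so $\rho_{t,t}=\rho$. With $n_r$ real and $n_s$ synthetic documents per generation, $\rho=n_s/((1-\alpha)n_r)$. The real share of the training set is $1/Z_t$, where $Z_t=1+\rho m_t$.
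- **The accumulating loop** uses all earlier models equally, so $\rho_{t,s}=\rho/t$.

With distortion-free outputs and no filter, every schedule gives $G^t=P$ for all $t$. Any degradation of a distortion-free loop is thus caused by the filter.

### 2.3 Related work

Collapse in self-consuming loops was described in [1, 2]. Fresh or accumulated real data stabilizes unfiltered loops in several settings [3, 4, 5], and detecting synthetic text has been found to help empirically [16].

The closest analyses of detection inside a loop are those of Kanabar and Gastpar [6] and of Bakshi and Chakraborty [7]. In [6], the detector's verdict has a known distribution given whether a sample is real or synthetic. In [7], a classifier changes the mixing weight and leaves the two components unchanged. In our setting the missed documents have their own distribution, which is constrained by what watermarks can achieve.

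It is well known that low-entropy text is hard to watermark [9, 10, 11]. The exact one-generation statement is due to [8], and Lemma A below is a form of their coupling. Models can also learn a watermark whose key is fixed [17]. That effect plays no role here.

Selection of synthetic data can concentrate a model, as shown for a fixed reward by Ferbach et al. [13]; see also [18]. Condensation caused by selection against a constant inflow goes back to Kingman's model of selection and mutation [14]. In our problem the survival probabilities depend on the current model and are chosen by a designer, and the bounds hold for all of the designer's choices.

## 3 The lifetime of a watermark: An exact formula

### 3.1 Warm up: One stock response

Take $\alpha=10^{-6}$, $\delta=0$ and $\rho=10$. Suppose that one stock response $x_*$ has probability $10^{-4}$, and that every other output has probability at most $\alpha$. The greedy watermark initially catches more than $99.99\%$ of the synthetic data, and it misses only copies of $x_*$.

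In the fresh data loop, $u_t=G^t(x_*)$ obeys
$$
u_{t+1}=\frac{p_*+\rho(u_t-\alpha)}{1+\rho(u_t-\alpha)} .
$$
Its first seven values are approximately $0.0001$, $0.001$, $0.01$, $0.10$, $0.50$, $0.83$ and $0.89$.

A more careful designer might deliberately miss other documents in order to dilute $x_*$. The next theorem accounts for all such strategies.

### 3.2 The best miss rate over many generations

We say that a miss rate $m$ can be *held for $T$ generations* if some sequence of watermarks of level $\alpha$ and distortion at most $\delta$ has $m_t\le m$ for all $t\le T$. Define the *amplification factors*
$$
A_1=1,\qquad A_{t+1}=1+\frac{\sum_{s\le t}\rho_{t,s}A_s}{1+m\sum_{s\le t}\rho_{t,s}} . \tag{2}
$$

**Theorem 1.** *Fix any $P$, any schedule, $m\in[0,1-\alpha]$ and $T\in\{1,2,\dots,\infty\}$. Let $A=\sup_{t\le T}A_t$, with $m/A=0$ if $A=\infty$. In the filtered loop (1), the miss rate $m$ can be held for $T$ generations if and only if*
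$$
\varepsilon\Big(\big(1-m+\tfrac mA\big)P\Big)\le \frac mA . \tag{3}
$$

The proof is in Appendix A. Up to the rescaling of $P$, holding the miss rate $m$ in a loop is as hard as achieving $m/A$ once.

In the warm-up, keeping the training set at least half real means holding $m=0.1$. Then $A_t=(5^t-1)/4$, and (3) holds exactly when $T\le5$. No distortion-free watermark lasts a sixth generation.

### 3.3 A phase transition when synthetic data outnumbers real data

For a balanced schedule, the growth of $A_t$ is governed by the *reproduction number*
$$
r=\frac{\rho}{1+\rho m}.
$$

**Corollary 1.** *Consider a balanced schedule and $m\in[0,1-\alpha]$.*

1. *If $\rho<1$ and $m\ge\varepsilon(P)/(1-\rho)$, then $m$ can be held forever.*
2. *If $\rho>1$ and $m\le1-1/\rho$, then $m$ can be held forever if and only if $\varepsilon((1-m)P)=0$. For $\delta=0$, this means $1-m\le\alpha/p_*$.*

The quantity $\min(1,\alpha/p_*)$ is the best detection probability for the single output $x_*$. Above the transition, the hardest output therefore limits the whole filter, however rare it is.

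Let the *lifetime* $T^*$ be the largest number of generations for which $m$ can be held.

**Corollary 2.** *Let $0<m<1-1/\rho$ and $m\le1-\alpha$, so that $r>1$. In the fresh data loop,*
$$
\Big\lfloor\log_r\Big(1+\frac{(r-1)m}{\varepsilon(P)}\Big)\Big\rfloor\le T^*\le\log_r\Big(1+\frac{(r-1)m}{\varepsilon((1-m)P)}\Big).
$$
*In the accumulating loop, for some $c,C>0$ depending only on $\rho$ and $m$,*
$$
\big\lfloor c\,\varepsilon(P)^{-1/(r-1)}\big\rfloor\le T^*\le C\,\varepsilon((1-m)P)^{-1/(r-1)} .
$$

For example, let $P$ produce $L$ independent tokens from a distribution $\pi$ on a finite alphabet. Let $h$ be the Shannon entropy of $\pi$, and let $h_\infty=-\log\max\pi$ be its min-entropy. Take $\delta=0$ and $\alpha=e^{-aL}$, and fix $\rho$ and $m$ as in Corollary 2.

- If $0<a\le h_\infty$, there need never be a miss.
- If $h_\infty<a<h$, the optimal first-generation miss rate is $e^{-LI(a)+o(L)}$, where $I(a)>0$ is the Cramér rate function of the token surprisal. Yet the lifetime in the fresh data loop is only $(1+o(1))LI(a)/\log r$.

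In this example, *Shannon entropy decides whether a watermark works once, and min-entropy decides whether it keeps working.*

## 4 The filtered fresh data loop: Reliable watermarks can cause MADness

In this section all watermarks are distortion-free and of level $\alpha$, and the loop is the fresh data loop. If $\rho<1$, then $G^{t+1}\le P+\rho G^t$ gives $G^t\le P/(1-\rho)$. No output is then amplified by more than a constant factor. We now show what happens for larger $\rho$.

### 4.1 Resistance persists and reduces diversity

We use three properties of a watermark for $G$.

- It is **$(\tau,\eta)$-complete** if $M(\{x:G(x)\le\tau\})\le\eta$. This is the usual requirement that sufficiently surprising outputs be detected [10]. The greedy watermark is $(\alpha,0)$-complete.
- It is **$\gamma$-undetectable** if, for every $x$, two outputs drawn independently with the same key both equal $x$ with probability at most $G(x)^2+\gamma^2$. This is a two-query version of the undetectability in [10], where $\gamma$ is negligible.
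- It is **token-by-token** if outputs are strings of $L$ tokens and the following hold. The key has i.i.d. parts $K_1,\dots,K_L$, and token $i$ is sampled using only $K_i$ and the earlier tokens. The detector thresholds $\sum_i\varphi(K_i,x_i)$, with independent randomization at ties. The score $\varphi(K_i,y)\in[0,1]$ has one fixed nondegenerate law for all tokens $y$.

**Theorem 2.** *In the fresh data loop with distortion-free watermarks, suppose that one of the following holds.*

1. *$p_*\ge\rho\alpha$. Put $\theta=1$.*
2. *Every watermark is $\gamma$-undetectable and $p_*\ge\rho\gamma$. Put $\theta=1-\alpha$.*
3. *Every watermark is token-by-token, with the same score law. Put $\theta=(1-\alpha-C\Lambda/\sqrt L)_+$, where $\Lambda=1+\log((1+\rho)/p_*)$ and $C$ depends only on that law.*

*Then for every $T\ge1$,*
$$
\Big(\prod_{t=1}^TZ_t\Big)^{1/T}\ge\theta\rho\,p_*^{1/T},
\qquad
\frac1T\sum_{t=1}^Tm_t\ge\theta p_*^{1/T}-\frac1\rho . \tag{4}
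$$
*If every watermark is also $(\tau,\eta)$-complete, there are sets $H_t$, each with fewer than $1/\tau$ elements, such that*
$$
\frac1T\sum_{t=1}^TG^t(H_t)\ge\theta p_*^{1/T}-\frac1\rho-\eta . \tag{5}
$$

The proofs for this section are in Appendix B.

In case 1, the long-run geometric mean of the real share is at most $1/\rho$. For small $\alpha$, the share without a filter is about $1/(1+\rho)$. Thus, if the collected data is $1\%$ real, filtering raises this figure to at most about $1.01\%$.

If every set of fewer than $1/\tau$ outputs has small real probability, then (5) describes a collapse of diversity. Cases 2 and 3 do not require $\alpha$ to be small, so raising the false-positive rate does not rescue these watermarks.

### 4.2 The greedy watermark has an explicit limit

**Theorem 3.** *Suppose that $p_*>\alpha$ and that the greedy watermark is used in every generation of the fresh data loop. Then $G^t$ converges in total variation to*
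$$
G^\infty=\frac1Z P+\Big(1-\frac1Z\Big)\nu,
$$
*where $Z$ and the distribution $\nu$ are as follows.*

1. *If $p_*>\rho\alpha$, then $\nu$ is proportional to $(P-Z\alpha)_+$, and $Z$ is the unique root above $\max(1,\rho)$ of*
$$(Z-1)(Z-\rho)=\rho\sum_x(P(x)-Z\alpha)_+ .$$
2. *If $p_*\le\rho\alpha$, then $\nu$ is uniform on the $k$ outputs of probability $p_*$, and $Z$ is the unique root above $1$ of*
$$(Z-1)(Z-\rho)=\rho k(p_*-Z\alpha).$$

*With $\sigma=P(\{x:P(x)>\alpha\})$, the limiting miss rate $m_\infty=(Z-1)/\rho$ satisfies*
$$
(1-1/\rho)_+-\sigma\le m_\infty\le(1-1/\rho)_++\sqrt\sigma .
$$

So the constant $1-1/\rho$ in Theorem 2 is sharp. When $\sigma$ is small, the limiting model is close to $P$ for $\rho\le1$. For $\rho>1$, it puts mass about $1-1/\rho$ on a set of real probability at most $\sigma$.

### 4.3 The initial model need not be forgotten

The experiments in [1] found that an unfiltered fresh data loop forgets its initial model. A filter can destroy this property, even when the real distribution can be watermarked perfectly.

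**Proposition 1.** *Suppose that $p_*\le\alpha$, $\rho(1-2\alpha)>2$ and $P(x)=0$. Start the greedy fresh data loop from $G^1=(1-u)P+u\mathbf 1_{\{x\}}$, where $2\alpha\le u\le 1$. Then $\lim_tG^t(x)\ge1-1/\rho-\alpha$.*

A one-time contamination of size $2\alpha$ thus becomes permanent. Without the filter it would decay geometrically.

## 5 Finite samples: Resistance does not require an exact learner

We now replace (1) by a random process on an arbitrary document space. In generation $t$, we draw and test $n_r$ real and $n_s$ synthetic documents, independently given the past. An arbitrary learner produces $G^{t+1}$ from the $N_t$ survivors.

Fix a function $\psi$ with values in $[0,1]$, which describes the resistant outputs. Write $G(\psi)$ for its mean under $G$, and $Y_t$ for its sum over the survivors.

**Theorem 4.** *Suppose that the following hold in every generation, with expectations conditional on the past.*

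1. *Each real document $X$ has $\mathbb E[\psi(X);\,X\text{ survives}]\ge p$.*
2. *Each synthetic document $X$ has $\mathbb E[\psi(X);\,X\text{ survives}]\ge G^t(\psi)-c$.*
3. *The learner satisfies $N_tG^{t+1}(\psi)\ge bY_t$.*

*Assume that $\iota=n_rp-n_sc>0$, and let $N\ge1$ be such that $R=bn_s/N>1$. Then, from any initial model,*
$$
\Pr[N_t\le N\text{ for all }t\le T]\le\exp\Big(1-\iota\sum_{j=0}^{T-1}\frac1{NR^{-j}+R/(R-1)}\Big).
$$
*In particular, for $T=\lceil\log_RN\rceil+k$, this probability is at most $\exp(1-\iota k(R-1)/(2R))$.*

The proof is in Appendix C. Once $N_t>N$, the real share of the training set is below $n_r/N$.

Condition 3 asks only that the learner reproduce a fraction $b$ of the frequency of $\psi$. For example, it holds with $b=1$ for an interior maximum likelihood estimate in an exponential family that has $\psi$ among its sufficient statistics. Conditions 1 and 2 hold in the following two situations.

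- **Documents with prompts.** Let a document be a prompt and a response, with the prompt drawn independently of the key. Let $\psi$ indicate a list of at most $\ell$ responses for each prompt. If each fixed document is flagged with probability at most $\alpha$, a union bound gives $c=\ell\alpha+\delta$, and we may take $p=(1-\alpha)P(\psi)$. All prompts may be distinct, so no document need ever be duplicated.
- **Filters that inspect content.** Let $x$ be flagged with probability $f(x)$, where we require only $\sum_xP(x)f(x)\le\alpha$. Take $\psi=P/p_*$ and distortion-free outputs. The flagged mass at $x$ is at most $f(x)$, so we may take $c=\alpha/p_*$ and $p=(\sum_xP(x)^2-\alpha)/p_*$. The theorem then applies whenever $\sum_xP(x)^2>(1+n_s/n_r)\alpha$.

## 6 Neutral watermarks: Equal miss probabilities prevent resistance

We return to the loop (1). If the missed measure is proportional to the model, the filter selects for nothing. We obtain this property by modifying the exponential race used by Aaronson [12] and by Kuditipudi et al. [11], applied here to whole documents.

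The key consists of independent standard exponential variables $(E_x)_{x\in\mathcal X}$. The detector flags $x$ when $E_x\le-\log(1-\alpha)$, and it needs no knowledge of the model.

For a model $G$ with largest probability $g_*$, and for each $x$ in its support, choose $w_x\in[0,1]$ such that
$$
w_x(1-\alpha)^{1/G(x)}+(1-w_x)(1-\alpha)=(1-\alpha)^{1/g_*}. \tag{6}
$$
This is possible because $G(x)\le g_*\le1$. Independently for each $x$, the generator sets $E'_x=E_x$ with probability $w_x$, and otherwise draws a new standard exponential $E'_x$. It outputs the minimizer of $E'_x/G(x)$.

**Theorem 5.** *This watermark is distortion-free, has level $\alpha$, and has missed measure $M=(1-\alpha)^{1/g_*}G$. When it is used in every generation, the following hold.*

1. *For every schedule, $G^t=P$ for all $t$. The detection rate is at least $(1-1/e)\min(1,\alpha/p_*)$.*
2. *Suppose that users cherry-pick the watermarked outputs arbitrarily, so that each $M^t$ in (1) is replaced by a smaller measure and $m_t$ by its mass. Let $\eta\in(0,1)$. If $\sum_s\rho_{t,s}\le\rho$ for all $t$ and*
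$$\alpha\ge(p_*+\eta)\log(\rho/\eta),$$
*then $G^t\ge(1-\eta)P$ for all $t$. In particular, every model is within total variation distance $\eta$ of $P$.*

The proof is in Appendix D. By Corollary 1, the detection rate in part 1 is optimal among distortion-free watermarks up to the factor $1-1/e$, for balanced schedules with $\rho>1$ and $\alpha\ge p_*/\rho$. Part 2 addresses the cherry-picking identified in [1] as a source of sampling bias. The amount of synthetic data it tolerates is exponential in $\alpha/(p_*+\eta)$.

## 7 Discussion

A watermark's miss rate on today's model can be a poor guide to its value for cleaning future training sets. When synthetic data is in the majority, the relevant quantity is the reproduction number of the outputs that are hardest to mark.

The results suggest two remedies. The first is to accept more false positives. A tiny $\alpha$ is appropriate for accusing an author, but a level-$\alpha$ filter merely subsamples the real data, and Theorem 5 shows the benefit of a large $\alpha$. The second is to spend a small distortion budget on suppressing predictable outputs. Corollary 1 gives the exact budget needed.

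Our conclusions have definite limits.

- The exact formulas assume that each model reproduces its training distribution. For inexact learners we prove only an upper bound on the lifetime.
- The negative results need outputs that are hard to mark, as specified in each statement. They do not cover curators that reweight documents or compare them with one another. Nor do they cover keys that correlate many outputs.
- The neutral watermark minimizes over whole documents and is not designed to survive editing. Finding an efficient neutral watermark that is robust to edits is an open problem.

## Appendix A: Proofs for the lifetime of a watermark

**Lemma A.** *Let $S$ be a distribution and let $0\le M\le S$. If $S-M\le\alpha$ and $M\le1-\alpha$, then some level-$\alpha$ watermark has output law $S$ and missed measure $M$.*

*Proof.* Put $F=S-M$ and draw $X\sim S$. Given $X$, include $X$ in $D$ with probability $F(X)/S(X)$. Include every other $x$ with probability $(\alpha-F(x))/(1-S(x))$. The hypotheses make these numbers probabilities. (If $S(x)=1$, the second rule is never applied to $x$, and the hypotheses force $F(x)=\alpha$.)

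Then $\Pr[x\in D]=\alpha$ and $\Pr[X=x,\,x\notin D]=M(x)$. Use $D$ itself as the key. ∎

Taking $S=G$ and $M=(G-\alpha)_+$ gives the greedy watermark.

**Proof of Theorem 1.** Write
$$
z_t=1+m\sum_{s\le t}\rho_{t,s},\qquad \kappa_t=1-m+m/A_t,\qquad \kappa=1-m+m/A .
$$

*Necessity.* Suppose that $m_t\le m$ for all $t\le T$. Fix a finite set $U$, and put $c=\alpha|U|+\delta$ and $d=(1-m)P(U)-c$. Since $\Pr[X=x,\,x\in D]\le\alpha$ for each $x$, every admissible watermark satisfies
$$
M^t(U)\ge G^t(U)-c. \tag{7}
$$

We claim that $M^t(U)\ge mP(U)+A_td$ for all $t\le T$. For $t=1$ this is (7). Suppose that it holds up to some $t<T$. The numerator of (1) is nonnegative and its denominator is at most $z_t$. Hence
$$
G^{t+1}(U)\ge\frac{P(U)+\sum_s\rho_{t,s}\,(mP(U)+A_sd)}{z_t}=P(U)+(A_{t+1}-1)d .
$$
Applying (7) proves the claim for $t+1$.

It follows that $m\ge M^t(U)\ge A_t(\kappa_tP(U)-c)$. Choosing $U=\{x:\kappa_tP(x)>\alpha\}$ gives $\varepsilon(\kappa_tP)\le m/A_t$. Now take indices along which $A_t$ tends to or equals $A$. Since $\varepsilon$ is continuous in $\ell^1$, we obtain (3).

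*Sufficiency.* Assume (3). Remove mass $\varepsilon(\kappa P)$ from the part of $\kappa P$ that lies above $\alpha$. The remaining excess over $\alpha$ has mass at most $\delta$. The total remaining mass is at least $\kappa-m/A=1-m$. Scaling down gives a measure $Q$ with
$$
Q\le\kappa P,\qquad Q(\mathcal X)=1-m,\qquad\sum_x(Q(x)-\alpha)_+\le\delta .
$$
Because $\mathcal X$ is infinite, we can move the excess $(Q-\alpha)_+$ to other points without exceeding $\alpha$ anywhere. This produces a measure $F\le\alpha$ of mass $1-m$ with $\frac12\|F-Q\|_1\le\delta$.

We show by induction that watermarks can be chosen so that, for $t\le T$,
$$
G^t=P+(A_t-1)\big((1-m)P-Q\big),\qquad M^t=G^t-Q. \tag{8}
$$
The first identity holds at $t=1$. Whenever it holds at $t$, we have
$$
G^t-Q=mP+A_t\big((1-m)P-Q\big)=A_t(\kappa_tP-Q)\ge0,
$$
because $\kappa_t\ge\kappa$. This measure has mass $m\le1-\alpha$.

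Apply Lemma A with $M=G^t-Q$ and $S=M+F$. The resulting watermark has miss rate $m$ and distortion at most $\delta$. Substituting $M^s=mP+A_s((1-m)P-Q)$ for $s\le t$ into (1), and using (2), gives the first identity of (8) at $t+1$. ∎

**Proof of Corollary 1.** If $\rho<1$, then $r\le\rho$, and induction in (2) gives $A_t\le1/(1-\rho)$. Hence $\varepsilon(\kappa P)\le\varepsilon(P)\le m(1-\rho)\le m/A$.

If $m\le1-1/\rho$, then $r\ge1$. Suppose that $(A_t)$ is bounded, and let $a=\liminf_tA_t$. The weight of each fixed generation tends to zero, so (2) gives $a\ge1+ra$. This is impossible. Thus $A=\infty$, and (3) reads $\varepsilon((1-m)P)=0$. ∎

**Proof of Corollary 2 and the example.** Since $1-m\le\kappa\le1$, the condition $A\,\varepsilon(P)\le m$ is sufficient for (3), and $A\,\varepsilon((1-m)P)\le m$ is necessary. In the fresh data loop, $A_t=(r^t-1)/(r-1)$, which gives the first pair of bounds.

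In the accumulating loop, let $B_t$ be the average of $A_1,\dots,A_t$. Then $A_{t+1}=1+rB_t$, so
$$
B_{t+1}+\frac1{r-1}=\frac{t+r}{t+1}\Big(B_t+\frac1{r-1}\Big).
$$
Therefore $A_t$ lies between two positive multiples of $t^{r-1}$. This gives the second pair of bounds.

In the example, $a\le h_\infty$ means $p_*\le\alpha$, so $\varepsilon(P)=0$. In general, for $X\sim P$ and $u\in\{1-m,1\}$,
$$
\tfrac u2\Pr[uP(X)\ge2\alpha]\le\varepsilon(uP)\le\Pr[P(X)>\alpha].
$$
The variable $-\log P(X)$ is a sum of $L$ bounded i.i.d. terms. For $h_\infty<a<h$, Cramér's theorem shows that both sides are $e^{-LI(a)+o(L)}$. ∎

## Appendix B: Proofs for the filtered fresh data loop

**Proof of Theorem 2.** Put $u_t=G^t(x_*)$. We first show that in each case
$$
p_*+\rho M^t(x_*)\ge\theta\rho u_t. \tag{9}
$$

*Case 1.* This follows from $M^t(x_*)\ge u_t-\alpha$ and $p_*\ge\rho\alpha$.

*Case 2.* The variable $W=\Pr[X=x_*\mid K]$ has mean $u_t$ and variance at most $\gamma^2$. By the Cauchy–Schwarz inequality,
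$$M^t(x_*)=\mathbb E[W;\,x_*\notin D(K)]\ge(1-\alpha)u_t-\gamma .$$
Now use $p_*\ge\rho\gamma$.

*Case 3.* Let $g_i$ be the conditional probability under $G^t$ of token $i$ of $x_*$, given the earlier tokens. By (1), $u_t\ge p_*/(1+\rho)$. Hence
$$\sum_i(1-g_i)\le\log(1/u_t)\le\Lambda .$$

Conditionally on $X=x_*$, the parts $K_i$ remain independent, and $K_i$ has density at most $1/g_i$ with respect to its original law. Its conditional law is therefore within total variation distance $1-g_i$ of the original one.

Let $v>0$ be the variance of a score. We may assume that $\Lambda\le vL/24$, since otherwise $\theta=0$ as soon as $C\ge24/v$. This assumption forces $L\ge24$.

A change of law of size $d$ in total variation changes the variance of a $[0,1]$-valued variable by at most $3d$. At most $6\Lambda/v\le L/4$ indices have $1-g_i>v/6$. At every other index, the score has variance at least $v/2$ under both laws.

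Replace the original laws of the $K_i$ by the conditional laws, one at a time. At each step, the sum of the other scores has variance at least $vL/4$. By the Berry–Esseen theorem for independent bounded variables, that sum lies in any given closed unit interval with probability at most $C/\sqrt L$. So the flagging probability, as a function of score $i$, varies by at most $C/\sqrt L$. Step $i$ thus changes the probability of flagging $x_*$ by at most $(1-g_i)C/\sqrt L$.

That probability starts at $\alpha$ and ends at most at $\alpha+C\Lambda/\sqrt L$. Hence $M^t(x_*)\ge\theta u_t$, which proves (9).

*Conclusion.* By (1) and (9), $Z_tu_{t+1}\ge\theta\rho u_t$. Multiply over $t\le T$ and use $u_1=p_*$ and $u_{T+1}\le1$. This gives the first inequality in (4). The second follows from the inequality of arithmetic and geometric means.

For (5), let $H_t=\{x:G^t(x)>\tau\}$. This set has fewer than $1/\tau$ elements, and $G^t(H_t)\ge M^t(H_t)\ge m_t-\eta$. ∎

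**Proof of Theorem 3.** Let $H=\{x:P(x)>\alpha\}$, which is finite. By induction, $G^t\le P$ and $M^t=0$ outside $H$. On $H$, the missed measure evolves by the continuous map
$$
M\mapsto\Big(\frac{P+\rho M}{1+\rho M(H)}-\alpha\Big)_+ . \tag{10}
$$
Call $M$ *ordered* if $P(x)\ge P(y)$ implies $M(x)\ge M(y)$. The measure $M^1=(P-\alpha)_+$ is ordered, and (10) preserves this property.

*Every limit point is a fixed point.* We use a monotonicity argument in the style of Baum and Eagon [15]. Put
$$
\Psi(g)=\int_0^g(1-\alpha/y)_+\,dy,\qquad\Phi(G)=-\mathrm{KL}(P\|G)+\rho\sum_{x\in H}\Psi(G(x)).
$$
The derivative of $\Psi(g)$ with respect to $\log g$ is $(g-\alpha)_+$, so $\Psi$ is convex in $\log g$. Also, $\Phi(G^t)$ is finite because $G^t\ge P/(1+\rho)$. Summing over the support of $P$, we get
$$
\Phi(G^{t+1})-\Phi(G^t)\ge\sum_x\big(P(x)+\rho M^t(x)\big)\log\frac{G^{t+1}(x)}{G^t(x)}=Z_t\,\mathrm{KL}(G^{t+1}\|G^t).
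$$
Since $\Phi\le\rho$, these divergences tend to zero. Pinsker's inequality gives $M^{t+1}-M^t\to0$. Every limit point of $(M^t)$ in $[0,1]^H$ is therefore an ordered fixed point of (10).

*There is only one ordered fixed point.* Let $M$ be one, with mass $\mu$, and put $Z=1+\rho\mu$. Since $p_*>\alpha$, the zero measure is not fixed. Hence $Z>1$, and the ordering gives $M(x_*)>0$. The fixed point equation says that
$$
(Z-\rho)M(x)=P(x)-Z\alpha\ \text{ if }M(x)>0,\qquad P(x)\le Z\alpha\ \text{ if }M(x)=0. \tag{11}
$$

Suppose first that $Z>\rho$. Then $p_*>Z\alpha>\rho\alpha$, and $M=(P-Z\alpha)_+/(Z-\rho)$. Summing over $x$ gives the equation in part 1. Above $\max(1,\rho)$, its left side is strictly increasing and its right side is nonincreasing. So it determines $Z$.

Suppose instead that $Z\le\rho$. Then $p_*\le Z\alpha\le\rho\alpha$. For any $x$ with $M(x)>0$,
$$p_*-P(x)=(Z-\rho)\big(M(x_*)-M(x)\big)\le0 .$$
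Together with the ordering, this shows that $M$ is uniform on the $k$ most likely outputs. Summing (11) gives the equation in part 2. Its left side minus its right side is a convex quadratic that is negative at $Z=1$. So it has exactly one root above $1$.

The comparison of $p_*$ with $\rho\alpha$ decides which alternative occurs. Hence $M^t$ converges to the unique ordered fixed point $M$. Then (1) gives the stated limit, with $\nu=M/\mu$ and $m_\infty=\mu$.

*Bounds on $\mu$.* Put $\mu_0=(1-1/\rho)_+$. In the first alternative, $\mu\ge\mu_0$ and $\mu(Z-\rho)\le\sigma$. If $\rho\ge1$, then $Z-\rho=\rho(\mu-\mu_0)\ge\mu-\mu_0$. If $\rho<1$, then $Z-\rho=1-\rho+\rho\mu\ge\mu$. In both cases $(\mu-\mu_0)^2\le\sigma$.

In the second alternative,
$$(\rho-Z)\mu=k(Z\alpha-p_*)\le k\alpha(Z-1)=k\alpha\rho\mu .$$
Thus $0\le\mu_0-\mu=(\rho-Z)/\rho\le k\alpha\le\sigma$. ∎

**Proof of Proposition 1.** Every output other than $x$ always has probability at most $\alpha$, so it is never missed. While $e_t=G^t(x)-\alpha$ is positive, it follows the increasing map
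$$f(e)=\frac{\rho e}{1+\rho e}-\alpha .$$
The sign of $f(e)-e$ is opposite to that of
$$q(e)=\rho e^2-(\rho-1-\rho\alpha)e+\alpha .$$
We have $q(\alpha)=\alpha(2+2\rho\alpha-\rho)<0$. So $q$ has roots $e_-<\alpha<e_+$, whose sum is $1-1/\rho-\alpha$.

Starting from $e_1\ge\alpha$, the sequence converges monotonically to $e_+$. Finally, $e_++\alpha=1-1/\rho-e_->1-1/\rho-\alpha$. ∎

## Appendix C: Proof of the finite-sample bound

We use the standard Laplace transform method for branching processes with immigration. Let $\Omega_t$ be the event that $N_1,\dots,N_t\le N$, and let $\Omega_0$ be the sure event. Put $Y_0=0$. On $\Omega_{t-1}$, the three hypotheses give
$$
\mathbb E[Y_t\mid\text{past}]\ge\iota+n_sG^t(\psi)\ge\iota+RY_{t-1}.
$$

For a random variable $W\in[0,1]$ and $s>0$, convexity gives
$$\mathbb Ee^{-sW}\le1-(1-e^{-s})\mathbb EW\le\exp\Big(-\frac s{1+s}\,\mathbb EW\Big).$$
Given the past, $Y_t$ is a sum of independent variables of this kind. Taking $s=1/v$, we obtain on $\Omega_{t-1}$
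$$
\mathbb E\big[e^{-Y_t/v}\mid\text{past}\big]\le\exp\Big(-\frac{\iota+RY_{t-1}}{1+v}\Big). \tag{12}
$$

Define $v_0=N$ and $v_{j+1}=(1+v_j)/R$. On $\Omega_T$ we have $Y_T\le N_T\le N$, so
$$\Pr[\Omega_T]\le e\;\mathbb E\big[e^{-Y_T/v_0};\,\Omega_{T-1}\big].$$
Apply (12) with $(t,v)=(T-j,v_j)$ for $j=0,\dots,T-1$, using that the events $\Omega_t$ decrease. This gives
$$
\Pr[\Omega_T]\le\exp\Big(1-\iota\sum_{j=0}^{T-1}\frac1{1+v_j}\Big).
$$
The recursion implies $1+v_j\le NR^{-j}+R/(R-1)$, which proves the first bound. For $j\ge\log_RN$, this quantity is at most $2R/(R-1)$, which proves the second. ∎

## Appendix D: Proof for the neutral watermark

The level is $\alpha$ by the choice of threshold. The variables $E'_x$ are independent standard exponentials, and they are independent of the decisions about which $E_x$ to replace.

The variables $E'_x/G(x)$ are exponential with rates $G(x)$, which sum to one. Their minimum is therefore attained almost surely, at a point $X\sim G$. Its value is a standard exponential independent of $X$. In particular, the watermark is distortion-free.

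Condition on $X=x$.

- If $E_x$ was not replaced, it equals $G(x)$ times a standard exponential. The output is then missed with probability $(1-\alpha)^{1/G(x)}$.
- If $E_x$ was replaced, it is independent of the race. The output is then missed with probability $1-\alpha$.

By (6), $M=(1-\alpha)^{1/g_*}G$.

For part 1, induction in (1) gives $G^t=P$. The detection rate is
$$1-(1-\alpha)^{1/p_*}\ge1-e^{-\alpha/p_*}\ge(1-1/e)\min(1,\alpha/p_*).$$

For part 2, suppose that $G^s\ge(1-\eta)P$ for all $s\le t$. Then no output has probability above $p_*+\eta$ under $G^s$. Hence
$$m_s\le e^{-\alpha/(p_*+\eta)}\le\eta/\rho .$$
The denominator of (1) is at most $1+\eta$, so $G^{t+1}\ge P/(1+\eta)\ge(1-\eta)P$. ∎

## References

[1] S. Alemohammad, J. Casco-Rodriguez, L. Luzi, A. I. Humayun, H. Babaei, D. LeJeune, A. Siahkoohi, and R. G. Baraniuk. Self-consuming generative models go MAD. arXiv:2307.01850, 2023.

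[2] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 631:755–759, 2024.

[3] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

[4] M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

[5] M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

[6] M. Kanabar and M. Gastpar. Minimax bounds for watermarked and masked recursive discrete distribution estimation. arXiv:2608.31091, 2026.

[7] S. Bakshi and S. Chakraborty. From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531, 2026.

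[8] B. Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.

[9] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein. A watermark for large language models. *ICML*, 2023.

[10] M. Christ, S. Gunn, and O. Zamir. Undetectable watermarks for language models. *COLT*, 2024.

[11] R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang. Robust distortion-free watermarks for language models. *TMLR*, 2024.

[12] S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.

[13] D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*, 2024.

[14] J. F. C. Kingman. A simple model for the balance between selection and mutation. *Journal of Applied Probability*, 15:1–12, 1978.

[15] L. E. Baum and J. A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bulletin of the AMS*, 73:360–363, 1967.

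[16] G. Drayson, E. Yilmaz, and V. Lampos. Machine-generated text detection prevents language model collapse. arXiv:2502.15654, 2025.

[17] T. Sander, P. Fernandez, A. Durmus, M. Douze, and T. Furon. Watermarking makes language models radioactive. *NeurIPS*, 2024.

[18] X. Qiao, X. Du, W. Liu, J. Zhang, P. Mai, M. Zhang, and Y. Pang. When sample selection bias precipitates model collapse. arXiv:2606.13732, 2026.
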